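\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hg}{\widehat{g}}
\DeclareMathOperator{\Var}{Var}

\title{Automatic Learning Rate Selection at the Rate of\\ Tuned Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AutoSGD chooses the learning rate of stochastic gradient descent (SGD) by comparing three
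neighbouring rates over a sequence of episodes. Its existing convergence theorem rests on unverified
assumptions about how the comparison is made, and gives no bound on the number of SGD iterations.
We close both gaps for smooth Polyak--\L{}ojasiewicz (P\L{}) objectives with noise of bounded variance.
We give an explicit decision process under which AutoSGD converges linearly in episodes from any
initial learning rate. With a schedule of episode lengths and a rule for resetting the learning rate,
the expected error after $O(N)$ evaluations is $O(e^{-\Omega(N/\kappa)}f(x_0)+\kappa\sigma^2/(\mu N))$,
apart from a burn-in and a polylogarithmic dependence on the initial learning rate. This is the rate
of tuned SGD, with no logarithmic factor in $N$. The method is not given the smoothness constant, the
P\L{} constant, the noise level, or the horizon.
\end{abstract}

\section{Introduction}
\label{sec:intro}

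Stochastic gradient descent (SGD) \cite{RM51} is the standard way to minimize a function whose
gradient can only be estimated, and its guarantees depend on a well-chosen learning rate. Suppose the
objective $f$ is $L$-smooth and $\mu$-Polyak--\L{}ojasiewicz (P\L{}) with infimum zero, and the
gradient estimates have variance at most $\sigma^2$. After $N$ iterations, a schedule tuned to $L$,
$\mu$ and $N$ gives an expected error of order \cite{KR23}
\begin{equation}
\label{eq:tuned}
  e^{-\Omega(N/\kappa)}f(x_0)+\frac{\kappa\sigma^2}{\mu N},\qquad \kappa=L/\mu .
\end{equation}

These constants are rarely known, so one would like the algorithm to find the schedule by itself.
AutoSGD, due to Surjanovic, Bouchard-C\^ot\'e and Campbell \cite{SBC25a}, runs three SGD streams with
neighbouring learning rates and lets a \emph{decision process} choose among them at the end of each
episode. The main theorem of that paper gives linear convergence along a random subsequence of
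episodes, provided that the decision process satisfies a list of conditions. The conditions are not
verified there for any process, and one of them caps the learning rate in terms of the unknown
smoothness constant. A bound on the total number of iterations is left as future work.

In this work we construct a decision process whose behaviour can be derived from assumptions on the
objective and the noise alone. With it, AutoSGD converges linearly along the full sequence of
episodes (Theorem~\ref{thm:episodes}). We then arrange the episodes in rounds and allow the learning
rate to be reset. Our main result (Theorem~\ref{thm:main}) shows that this version attains
\eqref{eq:tuned} after a burn-in, with every gradient and function evaluation counted. A poor initial
learning rate has a polylogarithmic cost, which a short calibration removes asymptotically. To our
knowledge, this is the first guarantee of the form \eqref{eq:tuned}, free of logarithmic factors in
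$N$, for a method that knows none of $L$, $\mu$ and $\sigma$.

\medskip\noindent\textbf{Related work.}
Several methods approach \eqref{eq:tuned} with partial knowledge of the problem. Exponentially
decaying learning rates adapt to $\mu$ and $\sigma$, but use $L$ and the horizon and lose logarithmic
factors \cite{LZO21}; the difficulty of also estimating $L$ is studied in \cite{VDB22}. The closest
result to ours is that of Jastrz\k{e}bski \cite{Jas26}, who obtains the tuned sample complexity without
knowing $\mu$. That method sets its learning rate from $L$ and its batch sizes from a variance bound.
Ou and Wang \cite{OW26} prove that \eqref{eq:tuned} is optimal for methods that see only gradients,
and ask for methods that need neither the noise level nor the P\L{} constant.
Proposition~\ref{prop:gradonly} supplies one in the case of finite variance.

A second group of methods treats all constants as unknown, for general smooth objectives. Grid
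searches match tuned SGD up to logarithmic factors when the noise is bounded \cite{AK24,ZYA26}. The
methods of \cite{JWY26} obtain the right power of $N$ for the gradient norm, and leave a better
dependence on the problem constants open. The deterministic counterpart of AutoSGD is analysed further
in \cite{SBC25b}.

Our construction also borrows from stochastic line search \cite{CS18,PS20,JSX21}, where the estimates
are required to meet prescribed accuracies. From that literature we take the view of the learning rate
as a random walk, and the practice of counting its steps in the wrong direction. Our acceptance test
is of Armijo type \cite{Arm66}, and it examines a random iterate as in \cite{GL13}. A long first stage
followed by geometrically growing ones appears in \cite{AFGO19}, and trading the number of trials
against their length is familiar from successive halving \cite{KKS13}.

\section{Setup}
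\label{sec:setup}

We minimize $f:\R^d\to\R$, normalized so that $\inf f=0$; the algorithms do not use this
normalization. As in \cite{SBC25a}, we can draw independent noise variables $u\sim\phi$ and evaluate
$g(x,u)$ and $f(x,u)$, where
\[
  \E[g(x,u)]=\nabla f(x),\qquad \E[f(x,u)-f(y,u)]=f(x)-f(y).
\]
Only differences of $f(\cdot,u)$ at a common $u$ are needed. Each computation of $g(x,u)$ or $f(x,u)$
counts as one \emph{evaluation}. The following two assumptions are in force throughout.

\begin{assumption}
\label{ass:f}
$f$ is $L$-smooth and $\mu$-P\L{}, with $0<\mu\le L$.
\end{assumption}

\begin{assumption}
\label{ass:noise}
There exist $\sigma,\rho\ge0$ such that for all $x,y\in\R^d$,
\begin{align*}
  \E\|g(x,u)-\nabla f(x)\|^2&\le\sigma^2+\rho f(x),\\
  \Var[f(x,u)-f(y,u)]&\le\big(\sigma^2+\rho\max\{f(x),f(y)\}\big)\|x-y\|^2 .
\end{align*}
\end{assumption}

Our main case is bounded variance, $\rho=0$. Suppose that $f(\cdot,u)$ is continuously differentiable
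with gradient $g(\cdot,u)$, as in empirical risk minimization. If $\rho=0$ or $f$ is convex, then the
second bound follows from the first by integrating along the segment from $x$ to $y$ and applying
Jensen's inequality.

For an initial learning rate $\gamma_0>0$, we write
\[
  \Lambda=|\log_2(L\gamma_0)|,\qquad \ell=2+\Lambda+\log_2\kappa .
\]
The letter $K$ denotes a universal constant whose value may change between occurrences.

\section{Automatic learning rate selection}
\label{sec:method}

We first recall AutoSGD and specify its decision process. We then describe the round-based version
used in the main theorem.

\subsection{AutoSGD}

We use the default factors of \cite{SBC25a}, which double or halve the learning rate. Episode $t$
starts from $(x_t,\gamma_t)$ and runs three streams $y_{k+1}=y_k-\eta g(y_k,u_k)$ from $y_0=x_t$, one
for each $\eta\in\{2\gamma_t,\gamma_t,\gamma_t/2\}$. The decision process stops the streams and may
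select one of them. In that case $x_{t+1}$ is the endpoint of the selected stream and $\gamma_{t+1}$ is
its learning rate. Otherwise the episode is a \emph{restart}, and
$(x_{t+1},\gamma_{t+1})=(x_t,\gamma_t/2)$. We write $I_t=1$ if the stream with rate $2\gamma_t$ is
selected, and $R_t=1$ for a restart.

\subsubsection{A decision process}

An episode has a nominal length $n=n_t$. We draw $\tau$ uniformly from $\{n,\dots,2n-1\}$ and $\iota$
uniformly from $\{0,\dots,n-1\}$, independently of the noise, and stop the streams after $\tau$ steps.
With $x=x_t$ and fresh noise $u'_1,\dots,u'_n$, let
\[
  \hD(w)=\frac1n\sum_{i=1}^n\big(f(x,u'_i)-f(w,u'_i)\big),\qquad
  \hg(w)=\frac1n\sum_{i=1}^n g(w,u'_i).
\]
For the stream with rate $\eta$, put $y=y_\tau$, $z=y_\iota$ and $r=\max\{\|x-y\|,\|x-z\|\}$. The
stream \emph{passes} if
\begin{equation}
\label{eq:test}
  \hD(y)\ \ge\ \theta\max\big\{\,r\|\hg(y)\|,\ \ \eta n\|\hg(z)\|^2,\ \ \hD(z)\,\big\},
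  \qquad\theta=10^{-3}.
\end{equation}
We select the passing stream with the largest learning rate, and restart if no stream passes. The
process stores a constant number of vectors and does not estimate a variance.

The first term in \eqref{eq:test} guards against unstable streams. It ensures that the measured
descent is real, unless the gradient at $y$ is already as small as the estimation error. The other
two terms ensure that the descent is proportional to $f(x)$. The second does so when $f(z)$ is
comparable to $f(x)$, and the third does so when $f(z)$ is much smaller.

\subsection{Round-based AutoSGD}

Short episodes are efficient while the gradient dominates the noise, and long ones are needed later.
We cannot tell when this change happens, since noise of finite variance can stay hidden in rare events.
Episodes that are too short may also drive the learning rate far from any useful value.

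Algorithm~\ref{alg:rounds} addresses both problems. Each round consists of \emph{blocks} of
progressively fewer and longer episodes, indexed downwards. A block of $m$ episodes is \emph{stable}
if it changes $\log_2\gamma$ by at most $m/2$ in absolute value. A stable block hands its learning rate
to the next block, and an unstable one triggers a reset. The resets, including the one that opens each
round, are our only addition to the moves of AutoSGD.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require Initial state $x_0$, initial learning rate $\gamma_0$.
\State $x\gets x_0$
\For{$J=0,1,2,\dots$} \Comment{round $J$}
  \State $\gamma\gets\gamma_0$
  \For{$j=J,J-1,\dots,0$} \Comment{block $j$}
    \State $n_j\gets4^{J-j}$; \quad $m_j\gets4^J$ if $j=J$, and $m_j\gets2^j$ otherwise
    \State $\gamma_{\rm start}\gets\gamma$
    \State update $(x,\gamma)$ by $m_j$ AutoSGD episodes of nominal length $n_j$
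    \State \textbf{if} $|\log_2(\gamma/\gamma_{\rm start})|>m_j/2$, set $\gamma\gets\gamma_0/(4n_j)$
      \Comment{reset}
  \EndFor
  \State \textbf{output} $X_J\gets x$
\EndFor
\end{algorithmic}
\caption{Round-based AutoSGD}
\label{alg:rounds}
\end{algorithm}

An episode uses at most $6n$ evaluations for the streams and $13n$ for the tests. The nominal lengths
in round $J$ sum to at most $3\cdot4^J$. Hence $X_J$ is available after at most $76\cdot4^J$
evaluations, including those of all earlier rounds.

\section{Theory}
\label{sec:theory}

This section states the convergence results. Definitions are in Appendix~\ref{app:defs} and proofs are
in Appendix~\ref{app:theory}.

\subsection{AutoSGD}

Under its conditions on the decision process, the theorem of \cite[Section 4.2]{SBC25a} produces random
episode indices $t_n$, with $\E[t_n]$ at most linear in $n$, along which $\E[f(x_{t_n})]$ decays
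geometrically. Our first result gives this conclusion with $t_n=n$ and a universal rate. It uses no
resets and places no restriction on $\gamma_0$.

\begin{theorem}
\label{thm:episodes}
Run AutoSGD with the test \eqref{eq:test} and $n_t=2^{\lfloor t/8\rfloor}$. There is a universal
$\nu\in(0,1)$ such that, if $\rho=0$, then for all $T\ge0$,
\[
  \E[f(x_T)]\le K\nu^{\,T-K\ell}\Big(f(x_0)+\frac{\kappa\sigma^2}{\mu}\Big).
\]
For any $\rho\ge0$, we have $f(x_T)=O(\nu^T)$ almost surely.
\end{theorem}

\subsection{Round-based AutoSGD}

Our main result measures progress against the total amount of computation.

\begin{theorem}
\label{thm:main}
Suppose $\rho=0$, and let $N=4^J\ge K\kappa\ell^2$. The output $X_J$ of Algorithm~\ref{alg:rounds},
which is computed with at most $76N$ evaluations, satisfies
\[
  \E[f(X_J)]\ \le\ 2\exp\Big(-\frac{N}{K\kappa}\Big)f(x_0)+K(\kappa+\Lambda^4)\frac{\sigma^2}{\mu N}.
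\]
\end{theorem}

An expected error of $\varepsilon<f(x_0)$ therefore costs
\begin{equation}
\label{eq:complexity}
  O\Big(\kappa\log\frac{f(x_0)}{\varepsilon}+(\kappa+\Lambda^4)\frac{\sigma^2}{\mu\varepsilon}
  +\kappa\ell^2\Big)
\end{equation}
evaluations. The last term does not depend on $\varepsilon$. The first two agree with \eqref{eq:tuned}
whenever $\gamma_0$ is within a factor $2^{O(\kappa^{1/4})}$ of $1/L$, in either direction.

A line search at $x_0$ removes $\gamma_0$ from the leading term. Before round $J$, average $2^J$ fresh
gradient estimates at $x_0$ to obtain $\bar g$, and form $\hD$ at $x=x_0$ from $2^J$ further draws.
Take the largest $\eta\in\{2^i\gamma_0:i\in\mathbb Z,\ |i|\le J\}$ with
$\hD(x_0-\eta\bar g)\ge\eta\|\bar g\|^2/4$, or $\eta=\gamma_0$ if there is none, and use it in place of
$\gamma_0$ during round $J$. This costs at most $3\cdot4^J$ additional evaluations.

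\begin{corollary}
\label{cor:calibrated}
Suppose $\rho=0$ and $f(x_0)>0$. With this calibration, for every $\gamma_0>0$,
\[
  \limsup_{J\to\infty}\,4^J\,\E[f(X_J)]\le K\frac{L\sigma^2}{\mu^2}.
\]
\end{corollary}

If $L$ is known, then function values are not needed. Let
\[
  \widetilde\Delta(w)=\frac1n\sum_{i=1}^n
  \big\langle g\big(w+\tfrac in(x-w),u'_i\big),\,x-w\big\rangle ,
\]
and in \eqref{eq:test} use $\hD(y)=\widetilde\Delta(y)-Lr^2/n$ and $\hD(z)=\widetilde\Delta(z)+Lr^2/n$.

\begin{proposition}
\label{prop:gradonly}
Theorem~\ref{thm:main} holds for this variant, without the second bound of
Assumption~\ref{ass:noise}. With $\gamma_0=1/L$, it reaches expected error $\varepsilon<f(x_0)$ using
$O(\kappa\log(f(x_0)/\varepsilon)+\kappa\sigma^2/(\mu\varepsilon)+\kappa\log^2(2\kappa))$ gradient
evaluations, without knowing $\mu$ or $\sigma$.
\end{proposition}

By \cite[Theorem 3.1]{OW26}, any randomized method that sees only stochastic gradients needs
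$\Omega(\kappa\log(f(x_0)/\varepsilon)+\kappa\sigma^2/(\mu\varepsilon))$ of them in the worst case,
once $\kappa$, $f(x_0)/\varepsilon$ and the dimension are large enough. This holds even if the method
knows all of the constants. Proposition~\ref{prop:gradonly} is thus optimal in that regime, apart from
the additive term $\kappa\log^2(2\kappa)$.

Finally, we allow the variance to grow with the objective. Since $\|\nabla f\|^2\le2Lf$, this covers
variance bounds that are affine in $\|\nabla f\|^2$, the example given in \cite{SBC25a}. Very short
episodes can now do harm, so we omit them.

\begin{proposition}
\label{prop:growth}
Let $\rho\ge0$ and $q=\lfloor J/2\rfloor$. Let $X'_J$ be the result of running only blocks $q,\dots,0$
of round $J$, starting from $(x_0,\gamma_0/n_q)$. There are events $\Omega_J$ with
$\Prob(\Omega_J)\to1$ and
\[
  \limsup_{J\to\infty}\,4^J\,\E[f(X'_J)\one_{\Omega_J}]\le K(\kappa+\Lambda^4)\frac{\sigma^2}{\mu}.
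\]
\end{proposition}

\section{Discussion}
\label{sec:discussion}

We gave a decision process for which AutoSGD provably converges, and a round-based version that
matches the rate of tuned SGD on smooth P\L{} objectives without knowing their constants. The
analysis uses only second moments of the noise.

Several questions remain. Our results concern the test \eqref{eq:test}, and say nothing about the
$Z$-statistic recommended in \cite{SBC25a}. The universal constants in our proofs are very large, and
we have not evaluated the method empirically. We do not know whether the term $\kappa\ell^2$ in
\eqref{eq:complexity} can be substantially reduced. For $\rho>0$ our guarantees are asymptotic, and a
bound in expectation at finite $N$ would be a useful next step.

\appendix

\section{Common definitions}
\label{app:defs}

\begin{definition}[Smooth function]
A differentiable $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. This implies that
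$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2$ for all $x,y$.
\end{definition}

\begin{definition}[Polyak--\L{}ojasiewicz function]
A differentiable $f$ with $\inf f=0$ is $\mu$-P\L{} if $\|\nabla f(x)\|^2\ge2\mu f(x)$ for all $x$.
\end{definition}

\section{AutoSGD theory and proofs}
\label{app:theory}

\subsection{Stochastic convergence theory}
\label{app:lemmas}

The argument has three steps.
\begin{enumerate}[label=Step \arabic*:,leftmargin=*]
\item We analyse one episode. Whatever the learning rate, a selected stream either contracts the
objective or ends below a random noise floor (Lemma~\ref{lem:safe}). If the learning rate is small
enough, it is likely to be increased (Lemmas~\ref{lem:pass} and~\ref{lem:miss}).
\item We analyse one block, path by path. Unless the objective falls quickly, a stable block implies
that the objective is small and the learning rate is nearly right (Lemma~\ref{lem:block}).
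\item We analyse one round. The resets produce a stable block, and stability then passes from each
block to the next (Lemma~\ref{lem:round}). The last blocks have too few episodes to search for a
learning rate, so they rely on inheriting one. This is how the logarithmic factor is avoided.
\end{enumerate}
We state the lemmas here and prove them in Appendix~\ref{app:proofs}.

Let $\cF_t$ contain everything observed before episode $t$, and let $\gamma_t$ be the learning rate
after any reset. The nominal lengths $n_t$ are deterministic. In the first lemma, $\sigma^2U_t$ is the
noise floor. The condition $\rho U_t\le1$ is automatic when $\rho=0$.

\begin{lemma}
\label{lem:safe}
There are $\cF_{t+1}$-measurable variables $U_t\ge0$ with $\E[U_t\mid\cF_t]\le K/(\mu n_t)$ such that,
almost surely, if $\rho U_t\le1$ and $R_t=0$, then
\[
  f(x_{t+1})\le\max\Big\{\exp\Big(-\frac{\theta}{16}\min\{1,\mu\gamma_tn_t\}\Big)f(x_t),\
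  \sigma^2U_t\Big\}.
\]
\end{lemma}

For a constant $K_1$, call episode $t$ \emph{favourable} if $f(x_t)>0$ and
\begin{equation}
\label{eq:fav}
  K_1L\gamma_t\le1,\qquad 2\mu\gamma_tn_t\le1,\qquad
  K_1\big(\sigma^2+\rho f(x_t)\big)\big(n_t^{-1}+L\gamma_t\big)\le\mu f(x_t).
\end{equation}

\begin{lemma}
\label{lem:pass}
There is a universal $K_1\ge400$ such that $\Prob(I_t=1\mid\cF_t)\ge19/20$ whenever episode $t$ is
favourable.
\end{lemma}

We fix this $K_1$. An episode is \emph{missed} if it is favourable and $I_t=0$. A set of $m$ episodes
is \emph{reliable} if at most $m/10$ of them are missed. The next lemma shows that unreliable sets are
rare, even after weighting by the noise floor.

\begin{lemma}
\label{lem:miss}
Let $\mathcal T$ be a deterministic set of $m$ episodes with indices at least $t_0$, and let
$t\ge t_0$. Then
\[
  \Prob(\mathcal T\text{ unreliable}\mid\cF_{t_0})\le e^{-m/100},\qquad
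  \E\big[U_t\one[\mathcal T\text{ unreliable}]\mid\cF_{t_0}\big]\le\frac{Ke^{-m/100}}{\mu n_t}.
\]
\end{lemma}

We track the learning rate through its \emph{position} $\pi_t=\lceil\log_2(2\mu\gamma_tn_t)\rceil$. At
a fixed nominal length, an episode changes the position by at most one. The change is $+1$ if $I_t=1$
and $-1$ if $R_t=1$. Put $\lambda=\theta/2560$. If $\pi_t\ge0$ then $\mu\gamma_tn_t>1/4$, so the
contraction factor in Lemma~\ref{lem:safe} is at most $e^{-40\lambda}$. An episode is
\emph{exceptional} if it is missed, or if $\pi_t\ge0$ and $R_t=0$. The definitions give the following
rule:
\begin{equation}
\label{eq:walk}
  \parbox{0.85\textwidth}{A non-exceptional episode that is favourable or has $\pi_t>0$ moves the
  position one step closer to zero.}
\end{equation}
Note that a favourable episode with $\pi_t=0$ is always exceptional.

Call an episode or a block \emph{long} if its nominal length is at least $4K_1\kappa(1+\rho/\mu)$.
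Since $L\gamma_t\le\kappa2^{\pi_t}/(2n_t)$, a long episode with $\pi_t\le0$ satisfies the first two
conditions in \eqref{eq:fav}, and also $K_1\rho(n_t^{-1}+L\gamma_t)\le\mu/2$. Such an episode is
therefore favourable if
\begin{equation}
\label{eq:fav2}
  f(x_t)>K_1\big(2+\kappa2^{\pi_t}\big)\frac{\sigma^2}{\mu n_t}.
\end{equation}

Now fix round $J$ and put $N=4^J$. Let $F_j$ be the objective value at the end of block $j$, so that
$F_{j+1}$ is the value at its start and $F_0$ is the value at the end of the round. Define
\begin{equation}
\label{eq:W}
  v=\frac{\sigma^2}{\mu N},\qquad A=2K_1\kappa v,\qquad
  W=w_0+4K_1v+\sigma^2\sum_j16^{-j}\sum_{t\in\text{block }j}U_t,
\end{equation}
where the sum is over the blocks that are run. The constant $w_0\ge0$ is zero except in the proof of
Proposition~\ref{prop:growth}.

The remaining two lemmas hold path by path, on the event that $\rho U_t\le1$ throughout the round. On
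this event, Lemma~\ref{lem:safe} gives
\begin{equation}
\label{eq:mono}
  f(x_{t'})\le\max\{f(x_t),16^jW\}
\end{equation}
for all $t\le t'$ between the start of block $j$ and the end of the round. In particular, suppose that
$f(x_{t'})>16^jW$. Then from the start of block $j$ until $t'$ the objective is nonincreasing, and every
episode with $R_t=0$ contracts it by the factor in Lemma~\ref{lem:safe}.

Call block $j$ \emph{slow} if $F_j\ge e^{-\lambda m_j}F_{j+1}$. Let $\delta_j(\pi)$ be the distance from
$\pi$ to the interval $[-2j,0]$. A long block has $j<J$, and hence $m_j=2^j$.

\begin{lemma}
\label{lem:block}
Suppose block $j\ge9$ is long, reliable and slow, and $F_j>\max\{A,16^jW\}$. Let $\pi$ and $\pi'$ be
the positions at its start and at its end (before any reset), both computed with $n_j$.
\begin{enumerate}[label=(\alph*)]
\item If $\delta_j(\pi)\le m_j/3$, then the block is stable.
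\item If the block is stable, then $F_j\le4^jA$ and $\delta_j(\pi')\le m_j/8+1$.
\end{enumerate}
\end{lemma}

Fix a universal $j_\star\ge9$ such that $16^{j+3}\le e^{\lambda2^j/4}$ for all $j\ge j_\star$.

\begin{lemma}
\label{lem:round}
Let block $q$ be long, with $q\ge j_\star+3$ and $m_q\ge24\ell$. Suppose that blocks $q-3,\dots,q$ are
reliable and $F_{q+1}\le e^{\lambda m_q/4}W$. Then $F_0\le KY$, where
\[
  Y=\ell^4W+(A+W)\Big(1+\sum_{j\le q}16^j\,\one[\text{block $j$ unreliable}]\Big).
\]
\end{lemma}

\subsection{Stochastic convergence proofs}
\label{app:proofs}

In the first two proofs we condition on $\cF_t$ and drop the index $t$. We write
$\Delta(w)=f(x)-f(w)$, and $h=\eta n$ for the stream under consideration.

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Let $s(w)^2=\sigma^2+\rho\max\{f(x),f(w)\}$ and
\[
  U=\frac{32}{\theta^2\mu}\sum_w\bigg(\frac{\|\hg(w)-\nabla f(w)\|^2}{s(w)^2}
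  +\frac{(\hD(w)-\Delta(w))^2}{s(w)^2\|x-w\|^2}\bigg),
\]
where $w$ ranges over the points $y$ and $z$ of the three streams. If a denominator vanishes, then so
does its numerator almost surely, and we take the ratio to be zero. Given the streams, each of the
twelve ratios has mean at most $1/n$. Hence $\E U\le K/(\mu n)$. With
$e(w)=\theta s(w)\sqrt{\mu U/32}$, we have
\[
  \|\hg(w)-\nabla f(w)\|\le e(w),\qquad|\hD(w)-\Delta(w)|\le r\,e(w).
\]

Consider the selected stream. We may assume that $f(y)>\sigma^2U$ and $f(y)\ge f(x)/2$, since
otherwise the claim holds. Together with $\rho U\le1$, the first of these gives
\begin{equation}
\label{eq:e}
  e(w)^2\le\frac{\theta^2\mu}{16}\max\{f(x),f(y),f(w)\}.
\end{equation}
For $w=y$ the maximum is at most $2f(y)$, so the P\L{} inequality gives
$e(y)\le\theta\|\nabla f(y)\|/4$. Thus $\|\hg(y)\|\ge\|\nabla f(y)\|/2$, and the first term of
\eqref{eq:test} yields $r\,e(y)\le\hD(y)/2$. It follows that
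\[
  \Delta(y)\ge\hD(y)-r\,e(y)\ge\hD(y)/2\ge0,
\]
and in particular $f(y)\le f(x)$.

Suppose first that $f(z)\ge f(x)/2$. Then \eqref{eq:e} gives $e(z)\le\theta\|\nabla f(z)\|/4$ in the
same way, so $\|\hg(z)\|^2\ge\|\nabla f(z)\|^2/4\ge\mu f(x)/4$. The second term of \eqref{eq:test}
yields $\Delta(y)\ge\theta\mu hf(x)/8$.

Suppose instead that $f(z)<f(x)/2$. Then $e(z)=e(y)$, and the third term of \eqref{eq:test} yields
\[
  f(x)/2<\Delta(z)\le\hD(z)+r\,e(y)\le(\theta^{-1}+\tfrac12)\hD(y)\le4\Delta(y)/\theta .
\]
In both cases $f(y)\le(1-\frac\theta8\min\{1,\mu h\})f(x)$. The claim follows because
$h\ge\gamma n/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
It suffices to show that the stream with $\eta=2\gamma$ passes with probability at least $19/20$. Put
\[
  b^2=\mu f(x),\qquad a=hb^2,\qquad s^2=\sigma^2+2\rho f(x),\qquad\beta=4/K_1,\qquad\epsilon=1/100 .
\]
By \eqref{eq:fav}, we have $L\eta\le1/200$, $0<a\le f(x)$ and $s^2(n^{-1}+L\eta)\le\beta b^2$.

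For $k<2n$ we study the recursion
\[
  y_{k+1}=y_k-\eta(\nabla f(y_k)+\xi_k),\qquad
  \xi_k=\big(g(y_k,u_k)-\nabla f(y_k)\big)\one[f(y_k)\le2f(x)].
\]
It agrees with the actual stream as long as $f(y_k)\le2f(x)$, and it is independent of $\tau$ and
$\iota$. The $\xi_k$ are martingale differences with conditional second moments at most $s^2$. Let
$G_k=\|\nabla f(y_k)\|$ and
\[
  Q_k=\eta\sum_{i<k}G_i^2,\qquad H_k=a+Q_k,\qquad P_k=hb+\eta\sum_{i<k}G_i .
\]
By the Cauchy--Schwarz inequality, for $k\le2n$,
\begin{equation}
\label{eq:CS}
  P_k^2\le(h+k\eta)H_k\le3hH_k,\qquad\text{and so}\qquad bP_k\le\sqrt{3aH_k}\le2H_k .
\end{equation}

\textbf{Gradient noise.}
The sequence $M_k=\sum_{i<k}\eta\langle\nabla f(y_i),\xi_i\rangle/H_{i+1}$ is a martingale, because
$H_{i+1}$ is determined before $u_i$ is drawn. It satisfies
\[
  \E M_{2n}^2\le\eta s^2\,\E\sum_{i<2n}\frac{H_{i+1}-H_i}{H_{i+1}^2}\le\frac{\eta s^2}{a}\le\beta .
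\]
We also have
\[
  \E\Big[L\eta^2\sum_{i<2n}\|\xi_i\|^2\Big]\le2\beta a,\qquad
  \E\Big\|\eta\sum_{i<2n}\xi_i\Big\|^2\le2\beta h^2b^2,\qquad
  \E\|L\eta\,\xi_{\tau-1}\|^2\le\beta b^2 .
\]
By the inequalities of Doob and Markov, with probability at least $1-K\beta$,
\begin{equation}
\label{eq:good}
  \max_{k\le2n}|M_k|\le\epsilon,\quad L\eta^2\sum_{i<2n}\|\xi_i\|^2\le\epsilon a,\quad
  \max_{k\le2n}\Big\|\eta\sum_{i<k}\xi_i\Big\|\le hb,\quad L\eta\|\xi_{\tau-1}\|\le\epsilon b .
\end{equation}

\textbf{Descent.}
Assume \eqref{eq:good}. Summation by parts gives
\[
  \Big|\eta\sum_{i<k}\langle\nabla f(y_i),\xi_i\rangle\Big|
  =\Big|H_kM_k-\sum_{i<k}(H_{i+1}-H_i)M_i\Big|\le2\epsilon H_k .
\]
By smoothness, $f(y_i)-f(y_{i+1})$ differs from $\eta G_i^2+\eta\langle\nabla f(y_i),\xi_i\rangle$ by
at most $L\eta^2(G_i^2+\|\xi_i\|^2)$. Summing over $i<k$,
\begin{equation}
\label{eq:descent}
  |\Delta(y_k)-Q_k|\le Q_k/4+0.03H_k,\qquad k\le2n .
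\end{equation}
In particular $f(y_k)\le f(x)+0.03a\le2f(x)$, so the recursion is the actual stream.

If $Q_n<a/3$, then \eqref{eq:descent} gives $\Delta(y_k)<a/2\le f(x)/2$ for all $k\le n$. The P\L{}
inequality then gives $G_k^2\ge b^2$ for these $k$, so $Q_n\ge a$, a contradiction. Hence
$Q_\tau\ge Q_n\ge a/3$, which means that $Q_\tau\ge H_\tau/4$. From \eqref{eq:descent} and
\eqref{eq:good} we obtain
\begin{equation}
\label{eq:summary}
  \Delta(y)\ge0.1575H_\tau,\qquad\Delta(z)\le2H_\tau,\qquad r\le P_\tau,\qquad
  G_\tau\le\tfrac54G_{\tau-1}+\epsilon b .
\end{equation}

\textbf{The random indices.}
Given the recursion, $hG_\iota^2$ has mean $Q_n$. So $hG_\iota^2\le50H_\tau$ with probability at least
$49/50$. For the endpoint we use an inequality of Hardy type. Let $c_k=P_{k+1}/H_{k+1}$ and
$\omega_k=c_kG_k$. Then
\[
  \frac{P_k^2}{H_k}\ge2c_kP_k-c_k^2H_k
  =2c_k(P_{k+1}-\eta G_k)-c_k^2(H_{k+1}-\eta G_k^2)
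  =\frac{P_{k+1}^2}{H_{k+1}}+\eta(\omega_k^2-2\omega_k).
\]
Since $P_0^2/H_0=\eta n$, summing gives $\sum_{k<2n}(\omega_k-1)^2\le3n$. The index $\tau-1$ is uniform
on $n$ values, so $\omega_{\tau-1}\le21$ with probability at least $1-3/400$. This inequality says that
$P_\tau G_{\tau-1}\le21H_\tau$.

\textbf{The test.}
On \eqref{eq:good}, both $f(y)$ and $f(z)$ are at most $2f(x)$. The test uses fresh noise, so by
Chebyshev's inequality, with conditional probability at least $1-K\beta$,
\[
  \|\hg(w)-\nabla f(w)\|\le\epsilon b,\qquad|\hD(w)-\Delta(w)|\le\epsilon br,\qquad w\in\{y,z\}.
\]
When all of the events above occur, \eqref{eq:CS} and \eqref{eq:summary} give
\begin{align*}
  \hD(y)&\ge0.1375H_\tau, & r\|\hg(y)\|&\le P_\tau\big(\tfrac54G_{\tau-1}+2\epsilon b\big)\le27H_\tau,\\
  \hD(z)&\le3H_\tau, & h\|\hg(z)\|^2&\le2hG_\iota^2+2\epsilon^2a\le101H_\tau .
\end{align*}
The right side of \eqref{eq:test} is then at most $0.101H_\tau$, so the stream passes. The total
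failure probability is at most $1/50+3/400+K\beta$, where $K$ does not depend on $K_1$. This is at most
$1/20$ for $K_1$ large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
Let $B_i$ indicate that episode $i$ is missed. By Lemma~\ref{lem:pass},
$\E[e^{B_i}\mid\cF_i]\le1+(e-1)/20\le e^{0.09}$. Moreover,
\[
  \one[\mathcal T\text{ unreliable}]\le e^{-m/10}\prod_{i\in\mathcal T}e^{B_i}.
\]
Taking conditional expectations of the factors, from the last episode to the first, proves the first
bound. For the second, multiply by $U_t$, and replace $e^{B_t}$ by $e$ if $t\in\mathcal T$. Each episode
then contributes at most one random factor, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $m=m_j$. By \eqref{eq:mono}, the objective is nonincreasing during the block, and every episode
with $\pi_t\ge0$ and $R_t=0$ contracts it by $e^{-40\lambda}$. The block is slow, so there are at most
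$m/40$ such episodes. It is reliable, so at most $m/40+m/10=m/8$ episodes are exceptional.

Throughout the block, $f(x_t)\ge F_j>16^jW\ge4K_14^jv$. Since $\sigma^2/(\mu n_j)=4^jv$, it follows from
\eqref{eq:fav2} that an episode is favourable if
\begin{equation}
\label{eq:fav3}
  \pi_t\le0\quad\text{and}\quad F_j\ge2^{2j+\pi_t}A .
\end{equation}
As $F_j>A$, this includes every episode with $\pi_t<-2j$. So by \eqref{eq:walk}, a non-exceptional
episode that starts outside $[-2j,0]$ lowers $\delta_j$ by one. Any episode raises $\delta_j$ by at
most one. There are two possibilities.
\begin{enumerate}[label=(\roman*)]
\item The position never visits $[-2j,0]$. Then $\delta_j(\pi)-\delta_j(\pi')\ge m-2(m/8)=3m/4$.
\item The position visits $[-2j,0]$. Counting from the last visit gives $\delta_j(\pi')\le1+m/8$.
\end{enumerate}

The hypothesis of (a) excludes (i). Therefore
$|\pi'-\pi|\le m/3+2j+1+m/8\le m/2$, where the last step uses $m=2^j$ and $j\ge9$.

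Stability also excludes (i), because $|\pi'-\pi|\ge\delta_j(\pi)-\delta_j(\pi')$. This proves the
second claim of (b). If $F_j>4^jA$, then by \eqref{eq:fav3} every episode with $\pi_t\le0$ is
favourable. In that case \eqref{eq:walk} gives $|\pi|-|\pi'|\ge3m/4$, which contradicts stability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
All blocks $j\le q$ are long. Let $i$ be the smallest index with $i\ge j_\star$ such that blocks
$i,\dots,q$ are reliable, and let $p=\max\{i,\lceil\log_2(3\ell)\rceil\}$. The hypotheses give
$p\le q-3$. We will prove that
\begin{equation}
\label{eq:goal}
  F_0\le\max\{4^iA,\ 16^{p+1}W\}.
\end{equation}
This implies the lemma, because the right side is at most $16^{i+1}(A+W)+K\ell^4W$, and either
$i=j_\star$ or block $i-1$ is unreliable.

\textbf{The effect of a reset.}
Let $p\le j<q$, and suppose that blocks $j+1$ and $j$ both satisfy the hypotheses of
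Lemma~\ref{lem:block}. Then at least one of them is stable. Indeed, if block $j+1$ is unstable, then
block $j$ starts at the position $\pi=\lceil\log_2(2\mu\gamma_0)\rceil$. This satisfies
$\delta_j(\pi)\le|\pi|\le\ell\le m_j/3$, so Lemma~\ref{lem:block}(a) applies.

\textbf{A coarse bound.}
Let $\Theta_j=16^j\max\{A,W\}$. We claim that
\begin{equation}
\label{eq:two}
  F_j\le\max\{\Theta_{j+1},\ e^{-\lambda m_j}F_{j+2}\},\qquad p\le j<q .
\end{equation}
If this fails, then \eqref{eq:mono} gives $F_{j+2}\ge F_{j+1}\ge F_j>\Theta_{j+1}$, and blocks $j+1$ and
$j$ are both slow. One of them is then stable, and Lemma~\ref{lem:block}(b) gives
$F_j\le4^{j+1}A\le\Theta_{j+1}$, a contradiction.

By \eqref{eq:mono} and the choice of $j_\star$, both $F_{q+1}$ and $F_q$ are at most
$e^{\lambda m_q/4}W=e^{\lambda m_{q-2}}W$. So \eqref{eq:two} gives $F_j\le\Theta_{j+1}$ for
$j\in\{q-1,q-2\}$. Since $e^{-\lambda m_j}\le16^{-2}$ for $j\ge j_\star$, downward induction yields
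\begin{equation}
\label{eq:coarse}
  F_j\le\Theta_{j+1},\qquad p\le j<q .
\end{equation}

\textbf{Stability is inherited.}
Suppose that \eqref{eq:goal} fails. By \eqref{eq:mono}, $F_j\ge F_0>\max\{A,16^jW\}$ for all
$j\le p+1$. For $j\in\{p,p+1\}$, the bound \eqref{eq:coarse} gives $F_{j+1}\le16^{j+2}F_j$. These two
blocks are therefore slow, and so one of them is stable.

Now suppose that block $j$ is slow and stable, where $i<j\le p+1$. Lemma~\ref{lem:block}(b) gives
$F_j\le4^jA\le4^jF_{j-1}$, so block $j-1$ is slow. Let $\pi'$ be the final position of block $j$. There
is no reset and the nominal length is multiplied by four, so block $j-1$ starts at $\pi'+2$. By
Lemma~\ref{lem:block}(b) again,
\[
  \delta_{j-1}(\pi'+2)\le\delta_j(\pi')+2\le m_{j-1}/4+3\le m_{j-1}/3 .
\]
Thus block $j-1$ is stable by Lemma~\ref{lem:block}(a). By induction, block $i$ is slow and stable.
Hence $F_0\le F_i\le4^iA$, which contradicts the failure of \eqref{eq:goal}.
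\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:episodes}]
Let $t_0=\lceil T/8\rceil$. Suppose that $T\ge8(\ell+2)$ and that episode $t_0$ is long. When $\rho=0$,
both conditions hold for $T\ge K\ell$. Define
\[
  V_T=\frac{3K_1\kappa\sigma^2}{\mu n_{t_0}}+\sigma^2\sum_{t\ge t_0}U_t,
  \qquad\text{so that}\qquad\E V_T\le K2^{-T/64}\frac{\kappa\sigma^2}{\mu}.
\]
Let $\mathcal B_T$ be the event that $\{t_0,\dots,T-1\}$ is unreliable. By Lemma~\ref{lem:miss},
$\Prob(\mathcal B_T\mid\cF_{t_0})\le e^{-T/200}$. We claim that if $\rho U_t\le1$ for all $t\ge t_0$,
then
\begin{equation}
\label{eq:plain}
  f(x_T)\le V_T+\big(e^{-6\lambda T}+\one_{\mathcal B_T}\big)f(x_{t_0}).
\end{equation}

To see this, assume that $f(x_T)>V_T$. By Lemma~\ref{lem:safe}, the objective is nonincreasing and
exceeds $V_T$ between $t_0$ and $T$. By \eqref{eq:fav2}, every episode in this range with $\pi_t\le0$ is
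favourable. Let $E$ be the number of exceptional episodes in the range. We have $|\pi_0|\le\ell$, and
the growth of $n_t$ shifts the position by at most $T/8$ in total. So \eqref{eq:walk} gives
\[
  0\le|\pi_T|\le\ell+T/8+t_0-(T-t_0)+2E,
\]
and hence $E\ge T/4$. Outside $\mathcal B_T$, at most $T/10$ of these episodes are missed. The remaining
ones, at least $3T/20$, each contract the objective by $e^{-40\lambda}$. This proves \eqref{eq:plain}.

If $\rho=0$, then Lemma~\ref{lem:safe} gives
$\E f(x_t)\le f(x_0)+\sigma^2\sum_i\E U_i\le f(x_0)+K\sigma^2/\mu$ for every $t$. This proves the bound
for $T<K\ell$. For larger $T$ it follows by taking expectations in \eqref{eq:plain}.

For general $\rho$, we have $\sum_tU_t<\infty$ almost surely. So $\rho U_t\le1$ for all large $t$, and
$\sup_tf(x_t)<\infty$ by Lemma~\ref{lem:safe}. By Markov's inequality and the Borel--Cantelli lemma,
almost surely $V_T\le2^{-T/128}$ and $\mathcal B_T$ fails for all large $T$. The last claim now follows
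from \eqref{eq:plain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N\ge K_2\kappa\ell^2$, where $K_2$ is a sufficiently large universal constant. Let $\E'$ denote
expectation given the history before round $J$.

In \eqref{eq:W}, block $j<J$ contributes at most $16^{-j}2^jK4^jv=2^{-j}Kv$ to $\E'W$. Block $J$
contributes at most $N^{-2}\cdot N\cdot K\sigma^2/\mu=Kv$. Thus $\E'W\le Kv$. The same computation with
Lemma~\ref{lem:miss} gives $\E'[W\one[\text{block $j$ unreliable}]]\le Kve^{-m_j/100}$. Since
$\sum_j16^je^{-2^j/100}<\infty$ and $\ell^4\le K(\kappa+\Lambda^4)$,
\begin{equation}
\label{eq:EY}
  \E'Y\le K(\kappa+\Lambda^4)v .
\end{equation}

Let $q$ be the largest index of a long block, so that $4K_1\kappa\le n_q<16K_1\kappa$. Then
\[
  m_q^2=\frac{N}{n_q}\ge\frac{K_2\ell^2}{16K_1},\qquad
  16^J=m_q^4n_q^2\le(16K_1)^2\,4^\ell m_q^4 .
\]
For $K_2$ large enough, it follows that
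\begin{equation}
\label{eq:q}
  q\ge j_\star+3,\qquad m_q\ge24\ell,\qquad N^2=16^J\le e^{\lambda m_q/4}.
\end{equation}
We consider two cases, according to the outcome of the first block.

\textbf{The noise floor is reached ($F_J\le16^JW$).}
By \eqref{eq:mono}, both $F_{q+1}$ and $F_0$ are at most $16^JW$. If blocks $q-3,\dots,q$ are reliable,
then Lemma~\ref{lem:round} gives $F_0\le KY$. The event that one of them is unreliable contributes at
most $16^JKve^{-m_q/800}$ to $\E'F_0$. This is at most $Kv$, by \eqref{eq:q} and $\lambda/4\le1/800$.

\textbf{The noise floor is not reached ($F_J>16^JW$).}
By \eqref{eq:mono}, $F_0\le F_J\le F_{J+1}$, and $f(x_t)>4K_1\sigma^2/\mu$ throughout block $J$. Here
$n_t=1$, so every episode with $K_1L\gamma_t\le1$ is favourable. For this block only, redefine the
position as $\pi_t=\lceil\log_2(K_1L\gamma_t)\rceil$, and define exceptional episodes accordingly. The
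rule \eqref{eq:walk} then applies to every non-exceptional episode of the block.

Initially $|\pi_t|\le\Lambda+\log_2K_1+1\le N/5$, so at least $2N/5$ of the $N$ episodes are
exceptional. If the block is reliable, then at least $3N/10$ episodes have $R_t=0$ and
$\mu\gamma_t>1/(2K_1\kappa)$. Lemma~\ref{lem:safe} then gives $F_J\le e^{-N/(K_3\kappa)}F_{J+1}$, with
$K_3=110K_1/\theta$. The block is unreliable with probability at most
$e^{-N/100}\le e^{-N/(K_3\kappa)}$.

\textbf{Conclusion.}
Combining the two cases with \eqref{eq:EY},
\[
  \E'F_0\le2e^{-N/(K_3\kappa)}F_{J+1}+K(\kappa+\Lambda^4)v .
\]
At most $N$ episodes precede round $J$. So Lemma~\ref{lem:safe} gives
$\E F_{J+1}\le f(x_0)+KN\sigma^2/\mu=f(x_0)+KN^2v$, whatever learning rates were used in them. Finally,
$N/\kappa\ge m_q^2$ and \eqref{eq:q} give $N^2e^{-N/(K_3\kappa)}\le1$ for $K_2$ large enough. Taking
expectations completes the proof.
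\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:calibrated}]
Let $\eta_J$ be the calibrated rate and $\Lambda_J=|\log_2(L\eta_J)|$, so that $\Lambda_J\le\Lambda+J$.
The previous proof places no condition on the learning rates of earlier rounds. Hence for all large
$J$, the bound of Theorem~\ref{thm:main} holds conditionally on $\eta_J$, with $\Lambda_J$ in place of
$\Lambda$. It remains to show that $\limsup_J\E\Lambda_J^4\le K\kappa$.

Let $G=\|\nabla f(x_0)\|$, which is positive by the P\L{} inequality. By Chebyshev's inequality, with
probability $1-O(J2^{-J})$ we have $\|\bar g-\nabla f(x_0)\|\le G/10$, and the error of
$\hD(x_0-\eta\bar g)$ is at most $\eta\|\bar g\|^2/8$ for every $\eta$ in the grid. On this event,
smoothness gives, for $\eta\le1/L$,
\[
  f(x_0)-f(x_0-\eta\bar g)\ge\big(\tfrac89-\tfrac12\big)\eta\|\bar g\|^2\ge\tfrac38\eta\|\bar g\|^2 .
\]
So every grid value $\eta\le1/L$ is accepted. Conversely, an accepted value satisfies
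$\eta\|\bar g\|^2/8\le f(x_0)\le G^2/(2\mu)$, and so $\eta\le5/\mu$. For $J\ge\Lambda+1$ we obtain
$1/(2L)\le\eta_J\le5/\mu$ on this event. Therefore
$\E\Lambda_J^4\le\log_2^4(5\kappa)+O(J^52^{-J})$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gradonly}]
The test enters the analysis only through Lemmas~\ref{lem:safe} and~\ref{lem:pass}, and an episode now
uses at most $18n$ evaluations. Given the streams, $\widetilde\Delta(w)$ has variance at most
$\sigma^2\|x-w\|^2/n$. Its mean is a Riemann sum for $\Delta(w)$, with error at most $Lr^2/n$.

In Lemma~\ref{lem:safe}, define $U$ using the deviation of $\widetilde\Delta(w)$ from its conditional
mean. The corrections $\mp Lr^2/n$ then give $\hD(y)\le\Delta(y)+r\,e(y)$ and
$\Delta(z)\le\hD(z)+r\,e(z)$. These are the only error bounds on $\hD$ that the proof uses.

In Lemma~\ref{lem:pass}, the errors of $\hD(y)$ and $\hD(z)$ increase by at most $2Lr^2/n$. By
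\eqref{eq:CS} and \eqref{eq:summary}, this is at most $6L\eta H_\tau\le0.03H_\tau$. Thus
$\hD(y)\ge0.1075H_\tau$ and $\hD(z)\le4H_\tau$. The right side of \eqref{eq:test} is still at most
$0.101H_\tau$, so the stream passes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $\Omega_J$ be the event that $\rho U_t\le1$ in every episode and that blocks $q-3,\dots,q$ are
reliable. By Markov's inequality and Lemma~\ref{lem:miss},
\[
  \Prob(\Omega_J^c)\le\sum_{j\le q}\frac{K\rho m_j}{\mu n_j}+4e^{-m_q/800}
  \le\frac{K\rho}{\mu N^{1/4}}+4e^{-m_q/800}\longrightarrow0 .
\]
Take $w_0=e^{-\lambda m_q/4}f(x_0)$ in \eqref{eq:W}, so that $F_{q+1}=f(x_0)\le e^{\lambda m_q/4}W$.
Both $n_q$ and $m_q$ tend to infinity with $J$. So for large $J$, Lemma~\ref{lem:round} gives
$F_0\le KY$ on $\Omega_J$. The derivation of \eqref{eq:EY} does not use $\rho=0$, and it now gives
$\E Y\le K(\kappa+\Lambda^4)v+K\ell^4w_0$. Since $m_q\ge N^{1/4}/2$, we have $Nw_0\to0$, and the result
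follows.
\end{proof}

\end{document}
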